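# When Empirical PCA Beats Population PCA: A Sharp Threshold for the Width Bottleneck in Multiclass Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For multiclass logistic regression on a mixture with class priors $\pi_i\propto i^{-\alpha}$, projecting onto $m$ principal components is known to leave a cross-entropy risk of order $m^{1-\alpha}\log K$. We ask what becomes of this bottleneck when the components are estimated from only $N$ unlabelled samples. For small Gaussian noise, we prove that it appears at the sharp threshold
$$N_*\sim\frac{\zeta(\alpha)}{2(\alpha+1)}\,\frac{m^{\alpha+1}}{\log m},$$
which depends on neither the noise level nor the dimension. Below the threshold, PCA can already be consistent, yet its estimation error encodes the classes it was meant to discard. For $N\le c_0N_*$, the irreducible risk is $\exp(-\Theta(m^{\alpha+1}/N))$, so more unlabelled data gives a worse representation. Gradient flow then leaves the apparent floor and follows a second power law. For $N\asymp N_*$, we obtain the Bayes risk and, when $K\ge m^2$, the irreducible risk and the whole second descent with exact constants.

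## 1 Introduction

Neural scaling laws split the loss into a term that decays with training and a term set by model size [KMH+20, HBM+22]. Solvable regression models obtain the second term from a Gaussian sketch of the input [LWK+24, PPXP24]. Tsiolis, Wu, Thrampoulidis and Erdogdu [TWTE26] observed that this device fails for $K$-class classification, because a Gaussian sketch keeps the class means apart. They used principal component analysis (PCA) instead. Population PCA keeps the $m$ most frequent means and sends the others to zero, which leads to the law
$$\mathcal R(t)\asymp m^{1-\alpha}\log K+(\log K)^{2-1/\alpha}\,t^{-(1-1/\alpha)}.\tag{1}$$
They extended (1) to PCA computed from $N\gtrsim d\,m^{2\alpha+2}\max\{m^{2\alpha},(\sigma\log K)^{-2}\}$ samples, for times $t\lesssim1/\sigma$. Here $d$ is the dimension and $\sigma$ is the noise level.

However, at low noise the leading means are found after little more than $m^\alpha$ samples. There is thus a wide range of $N$ in which the sketch is accurate but still random, and random sketches are the ones that create no bottleneck. This leads to our question:

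> *How many unlabelled samples does PCA need in order to lose the rare classes?*

### 1.1 Our Contributions

A heuristic suggests the answer. The $i$th sample eigenvector is roughly the sample mean of class $i$, whose error has variance $\sigma^2/(N\pi_i)$ in every direction. A discarded mean is therefore mapped to a short random vector with these variances. The noise in a test point has variance $\sigma^2$, so $\sigma$ cancels from the signal-to-noise ratio, which is
$$\sum_{i\le m}\frac1{N\pi_i}\asymp\frac{m^{\alpha+1}}N.$$
Telling apart order $m$ nearly orthogonal vectors requires a ratio of $2\log m$. We make this precise as follows.

1. **A sharp threshold.** In Section 3, we prove that the irreducible risk is $o(m^{1-\alpha}\log K)$ if and only if $\limsup N/N_*\le1$. We also compute its profile across the transition.

2. **An exponential gain from less data.** For $N\le c_0N_*$, the irreducible risk is $\exp(-\Theta(m^{\alpha+1}/N))$, although the sketch recovers each of the first $(1-\varepsilon)m$ means.

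3. **A second descent.** In Section 4, we show that (1) holds until a time $t_*\asymp N\log K/(\sigma^2m)$, and for all time above the threshold. For $N\le c_0N_*$, a new power law starts at $t_*$. For $N\asymp N_*$, we find the exact limiting risk curve.

### 1.2 Related Work

**Scaling laws for classification.** The closest result is the sketched scaling law of [TWTE26]. It allows sub-Gaussian noise and controls the PCA error by the Davis–Kahan theorem. We assume Gaussian noise and determine the information that this error carries. Chen et al. [CZL+26] study softmax regression under a Gaussian sketch with a fixed number of classes.

**PCA before supervised learning.** It is classical that leading components can miss discriminative directions [Cha83]. Tembine [Tem26] gives models in which PCA erases all information about a rare label. Njaradi et al. [NDS+26] analyze PCA pretraining followed by linear regression and optimize the representation size. More data can also hurt through double descent [Nak19], an effect of interpolating a finite labelled sample. Our classifier is trained on the population risk, and our effect is present even in the Bayes risk.

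**Techniques.** First-order expansions of sample eigenvectors go back to Anderson [And63]. We adapt the leave-one-out method for row-wise bounds [AFWZ20, CCFM21, CC25] to a setting with no usable eigengap at rank $m$. The level $2\log m$ is the classical threshold for orthogonal signalling [Gal68]. Our fractional-moment bound on the softmax normalizer is standard for the random energy model [Der81].

### 1.3 Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $w(j)$ for the $j$th coordinate of $w$, and $\mathsf H$ for entropy. Limits are taken as $m\to\infty$. For random quantities, limits and $o(\cdot)$ hold in probability, and inequalities hold with probability tending to one.

**Problem setup.** The class means are orthonormal, so we take them to be $e_1,\dots,e_K\in\mathbb R^d$. The data follow
$$\mathbb P(y=i)=\pi_i\propto i^{-\alpha},\qquad x=e_y+\sigma g,\qquad g\sim\mathcal N(0,I_d),\quad\sigma>0.$$
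Given $N$ independent samples, let $\widehat P$ project onto the top $m$ eigenvectors of $\frac1N\sum_nx_nx_n^\top$. The sketched means are $z_j=\widehat Pe_j$.

Sketched logistic regression has weights $W=(w_1,\dots,w_K)$ in the range of $\widehat P$ and no biases. Conditionally on the sketch, its risk is
$$\mathcal R(W)=\sum_j\pi_j\ell_j(W),\qquad\ell_j(W)=\mathbb E_g\log\sum_{l=1}^K e^{\langle w_l-w_j,\,e_j+\sigma g\rangle}.$$
We write $\mathcal R(t)$ for the risk along the gradient flow $\dot W=-\nabla\mathcal R(W)$ with $W(0)=0$. The irreducible and Bayes risks are
$$\mathcal R^*=\inf_W\mathcal R(W)\ \ge\ \mathcal R_{\rm Bayes}=\mathsf H(y\mid\widehat Px).$$

The following assumption is in force throughout.

**Assumption 1.** The constants $\alpha,\beta>1$ are fixed, $K\le\min\{d,m^\beta\}$, and
$$\frac Km\to\infty,\qquad\frac{N\pi_m}{\log m}\to\infty,\qquad\frac{\sigma^2(1+d/N)}{\pi_m}\to0.$$

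The last condition places the $m$th signal eigenvalue well above the noise spectrum. For comparison, the width term in (1) dominates within the horizon of [TWTE26] only if $\sigma\lesssim\pi_m/\log K$. Our assumption also allows noise of the same norm as the means, $\sigma^2=1/d$, when $d\gg m^\alpha$.

Three scales will recur:
$$\mathcal E=\frac m{(\alpha+1)N\pi_m},\qquad N_*=\frac m{2(\alpha+1)\pi_m\log m},\qquad t_*=\frac{\log K}{\sigma^2\mathcal E\pi_m}.$$
Note that $\pi_m\sim m^{-\alpha}/\zeta(\alpha)$, that $\mathcal E=2(N_*/N)\log m$, and that $\sigma^2\mathcal E\to0$.

## 2 Geometry of the Empirical Sketch

For $u>1$, define
$$h(u)=(\alpha+1)\int_0^1\frac{v^{-\alpha}+u^{-\alpha}}{(v^{-\alpha}-u^{-\alpha})^2}\,dv=(\alpha+1)\sum_{k\ge0}\frac{2k+1}{(k+1)\alpha+1}\,u^{-k\alpha}.\tag{2}$$
This function decreases continuously from $\infty$ to $1$.

**Proposition 1 (Sketched Means).** *Fix $\varepsilon\in(0,1)$ and let $T=\{j\le K:j\ge(1+\varepsilon)m\}$. Then:*

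*(a) $\max_{i\le(1-\varepsilon)m}\|z_i-e_i\|=o(1)$.*

*(b) $\max_{j\in T}\|z_j\|_\infty=o(\sigma\sqrt{\mathcal E})$.*

*(c) Uniformly over sets $J\subset T$ that are pairs or intervals of length at most $m/\log m$, the Gram matrix $\widehat P_{JJ}=(\langle z_j,z_l\rangle)_{j,l\in J}$ satisfies*
$$\big\|\widehat P_{JJ}-\sigma^2\mathcal E\operatorname{diag}(h(j/m))_{j\in J}\big\|=o(\sigma^2\mathcal E).$$

Part (a) says that PCA is consistent. Part (c) says that the discarded means remain pairwise almost orthogonal, with signal-to-noise ratio $\mathcal Eh(j/m)$.

The proof is in Appendix A. Its main difficulty is that the expected counts of classes $m$ and $m+1$ differ by $o(1)$ when $N\lesssim N_*$. We therefore work around a window of ranks near $m$ and show that the window contributes little.

## 3 The Irreducible Risk

**Theorem 2 (Critical Window).** *Suppose $N/N_*\to\nu\in(0,\infty)$. Then*
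$$\frac{\mathcal R_{\rm Bayes}}{m\pi_m\log m}\to\int_1^\infty u^{-\alpha}\Big(1-\frac{h(u)}\nu\Big)_+du.$$
*If also $K\ge m^2$, then*
$$\frac{\mathcal R^*}{m\pi_m\log K}\to\int_1^\infty u^{-\alpha}\Big(1-\sqrt{h(u)/\nu}\Big)_+du.$$

Both limits vanish for $\nu\le1$ and are strictly increasing for $\nu\ge1$. As $\nu\to\infty$, they approach $1/(\alpha-1)$, which corresponds to losing every discarded class. Since $h$ is decreasing, additional samples erase the rarest classes first.

**Theorem 3 (Below the Window).** *There are $c_0,c,C>0$, depending only on $\alpha$ and $\beta$, such that for $N\le c_0N_*$,*
$$\exp(-Cm^{\alpha+1}/N)\le\mathcal R_{\rm Bayes}\le\mathcal R^*\le\exp(-cm^{\alpha+1}/N).$$

For example, take $\sigma^2=1/d$, $d\gg m^\alpha$ and $N\asymp m^\alpha\log^2m$. Empirical PCA then has irreducible risk $\exp(-\Theta(m/\log^2m))$, while population PCA leaves a risk of order $m^{1-\alpha}\log K$.

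**Corollary 4 (Sharp Threshold).** *We have $\mathcal R^*=o(m^{1-\alpha}\log K)$ if and only if $\limsup N/N_*\le1$.*

The corollary does not require $K\ge m^2$. Theorem 2 is proved in Appendix C, and the other two results in Appendix D.

## 4 Population Gradient Flow

The discarded means have norm of order $\sigma\sqrt{\mathcal E}$, so they are learned on a clock slowed by the factor $\sigma^2\mathcal E$.

**Theorem 5 (Four-Phase Scaling Law).** *Uniformly in $t$, with constants depending only on $\alpha$ and $\beta$,*
$$\mathcal R(t)\asymp\begin{cases}\log K,&0\le t\le\log K,\\(\log K)^{2-1/\alpha}\,t^{-(1-1/\alpha)},&\log K\le t\le m^\alpha\log K,\\m^{1-\alpha}\log K,&m^\alpha\log K\le t\le t_*.\end{cases}$$
*If $\liminf N/N_*>1$, the third phase lasts forever, with a constant that also depends on this lower limit. If $N\le c_0N_*$, it is followed by*
$$\mathcal R(t)\asymp m^{1-\alpha}\log K\cdot(t/t_*)^{-(1-1/\alpha)},\qquad t_*\le t\le c\,(K/m)^\alpha\,t_*.$$

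Thus, for $N\le c_0N_*$, the width term in (1) describes a plateau, which ends at a time proportional to $N$. In the critical window, we can follow the exit from the plateau exactly. For $\tau\in[0,\infty]$, let
$$\lambda_\tau(u)=\min\Big\{\tau u^{-\alpha}h(u),\ \sqrt{h(u)/\nu},\ 1\Big\},\qquad\Psi(\tau)=\int_1^\infty u^{-\alpha}\big(1-\lambda_\tau(u)\big)\,du.$$

**Theorem 6 (Exact Second Descent).** *Suppose $N/N_*\to\nu\in(0,\infty)$ and $K\ge m^2$. For every $\tau\in(0,\infty)$,*
$$\frac{\mathcal R(\tau t_*)}{m\pi_m\log K}\to\Psi(\tau).$$

The three terms in $\lambda_\tau(u)$ describe classes of rank about $um$ that are limited by time, limited by noise, or learned.

The proofs, in Appendices C and D, do not solve the coupled dynamics. A contraction property bounds how fast any class can be learned. Convexity bounds the time integral of the risk from above, and the two bounds match.

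**Remark.** For a fixed sketch and a finite horizon, the risk of online SGD converges uniformly in probability to that of gradient flow as the learning rate tends to zero [TWTE26, Appendix C.4]. The finite-time statements above therefore hold for SGD with a sufficiently small learning rate.

## 5 Conclusion

In this model, PCA needs many more samples to lose the rare classes than to find the frequent ones. Between the two sample sizes, its estimation error stores the rare classes in a form that logistic regression can decode. The width bottleneck appears at an explicit threshold, and gradient flow detects the difference only after a long plateau.

Several cases remain open. We do not treat non-Gaussian noise or the regime $\sigma^2\gtrsim\pi_m$, where we expect the threshold to depend on $\sigma$. For $K<m^2$, we have the threshold and the Bayes profile, but not the logistic profile. Finally, the second descent is slow, and we claim no improvement in compute. It would be useful to know whether input normalization or adaptive optimizers can shorten the plateau.

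## A Proofs for the Empirical Sketch

### A.1 Setup and Perturbation Tools

Let $N_j$ be the number of samples from class $j$, and put $a_j=\sqrt{N_j/(N\pi_m)}$. Bernstein's inequality and a union bound give $\max_j|\sqrt{N_j}-\sqrt{N\pi_j}|\lesssim\sqrt{\log K}$. Hence
$$\max_j|a_j-(m/j)^{\alpha/2}|=o(1).\tag{3}$$
We condition on labels satisfying (3).

Let $c_j\in\mathbb R^N$ be the indicator of the samples in class $j$, scaled to unit norm, with $c_j=0$ if $N_j=0$. The data matrix divided by $\sqrt{N\pi_m}$ is $X_0+\eta\Xi$. Here $X_0=\sum_ja_je_jc_j^\top$, the matrix $\Xi$ has independent standard Gaussian entries, and $\eta=\sigma/\sqrt{N\pi_m}$. Set
$$H_0=\begin{pmatrix}0&X_0\\X_0^\top&0\end{pmatrix},\qquad\Delta=\eta\begin{pmatrix}0&\Xi\\\Xi^\top&0\end{pmatrix},\qquad H=H_0+\Delta,\qquad\omega=\eta\sqrt m.$$
Then $\omega^2=(\alpha+1)\sigma^2\mathcal E$, and Assumption 1 gives $\|\Delta\|\le2\eta(\sqrt d+\sqrt N)=o(1)$.

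The nonzero eigenvalues of $H_0$ are $\pm a_j$, with eigenvectors $\phi_j^\pm=(e_j,\pm c_j)/\sqrt2$. Let $Q$ project onto the top $m$ eigenvectors of $H$. Its upper-left block is $\widehat P/2$, and its range lies in $\operatorname{ran}\widehat P\oplus\mathbb R^N$. By (3) and Weyl's inequality, the $m$th and $(m+1)$th eigenvalues of $H$ are both $1+o(1)$.

We use two standard facts.

**Sylvester bound.** Let orthogonal projectors $P,P'$ commute with symmetric matrices $A,A'$, respectively. Suppose $A\succeq\lambda+\gamma$ on $\operatorname{ran}P$ and $A'\preceq\lambda$ on $\operatorname{ran}P'$, where $\gamma>0$. If $B=PBP'$, the equation $AZ-ZA'=B$ has exactly one solution with $Z=PZP'$, namely $Z=\int_0^\infty e^{-sA}Be^{sA'}ds$. Consequently,
$$\|Z\|\le\|B\|/\gamma,\qquad\|PP'\|\le\|P(A-A')P'\|/\gamma.\tag{4}$$

**Gaussian bound.** For unit vectors $\psi,\phi$, the variable $\langle\psi,\Delta\phi\rangle$ is centered Gaussian with variance at most $\eta^2$. For fixed matrices $A,B$, a net argument gives, with probability at least $1-K^{-4}$,
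$$\|A\Delta B\|\le C\eta\|A\|\|B\|\sqrt{\operatorname{rank}A+\operatorname{rank}B+\log K}.\tag{5}$$
Proposition 1 involves at most $2K^2$ sets $J$, so a union bound makes the estimates below uniform in $J$.

### A.2 Proof of Proposition 1

Fix $\kappa\in(0,\varepsilon)$. Let $F_-,F,F_+$ project onto the spans of the $\phi_i^+$ with $i\le(1-\kappa)m$, $i\le m$ and $i\le(1+\kappa)m$, respectively. By (3), there is $\gamma=\gamma(\kappa)>0$ such that
$$H_0\succeq1+3\gamma\ \text{ on }\operatorname{ran}F_-,\qquad H_0\preceq1-3\gamma\ \text{ on }\operatorname{ran}(I-F_+).$$
Below, $C$ may depend on $\alpha$ and $\varepsilon$, but not on $\kappa$.

**Step 1: retained classes.** By (4),
$$\|(I-Q)F_-\|\le\|\Delta\|/\gamma=o(1).\tag{6}$$
Since $\|e_i-z_i\|\le\sqrt2\,\|(I-Q)\phi_i^+\|$, this proves (a).

**Step 2: leaving out $J$.** Let $\Pi$ project onto the span of $(e_j,0)$ and $(0,c_j)$ for $j\in J$. It has rank $o(m)$ and commutes with $H_0$. On its range, $H_0\preceq(1+\varepsilon)^{-\alpha/2}+o(1)$. Writing $b=\|Q\Delta\Pi\|$, we get $\|Q\Pi\|\le Cb$ from (4).

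Let $H'=H_0+(I-\Pi)\Delta(I-\Pi)$, and let $Q'$ be its spectral projector for $(1-2\gamma,\infty)$. Both are independent of $\Delta\Pi$. Since $H-H'=\Delta\Pi+\Pi\Delta(I-\Pi)$, we have
$$\|Q(H-H')\|\le b+Cb\|\Delta\|\le2b.$$
Two applications of (4) now give
$$\|Q(I-Q')\|\le2b/\gamma,\qquad\|Q'(I-F_+)\|\le\|\Delta\|/\gamma=o(1).$$
The second bound implies $\operatorname{rank}Q'\le\operatorname{rank}F_+\le2m$. Insert $I=Q'+(I-Q')$ and apply (5) conditionally on $H'$:
$$\|Q(I-F_+)\Delta\Pi\|\le\|Q'(I-F_+)\Delta\Pi\|+2b\|\Delta\|/\gamma=o(\omega)+o(b).$$
Also $\|F_+\Delta\Pi\|\le C\omega$ by (5). Hence $b\le C\omega+o(b)$, so $b\le C\omega$ and the last display is $o(\omega)$.

By (5) again, $\|(F_+-F)\Delta\Pi\|\le C\sqrt\kappa\,\omega$. As $\kappa$ is arbitrary,
$$\|Q(I-F)\Delta\Pi\|=o(\omega).\tag{7}$$

**Step 3: linearization.** Let $Z=FZ\Pi$ solve $H_0Z-ZH_0=F\Delta\Pi$. The spectral gap in this equation depends only on $\alpha$ and $\varepsilon$. The matrix $(F-F_-)Z$ solves the same equation with right side $(F-F_-)\Delta\Pi$. Thus (4) and (5) give
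$$\|Z\|\le C\omega,\qquad\|(F-F_-)Z\|\le C\sqrt\kappa\,\omega.$$
Combining this with (6) and letting $\kappa\downarrow0$ yields $\|(I-Q)Z\|=o(\omega)$.

Next, $U=Q(\Pi-Z)$ satisfies $U=QU\Pi$ and
$$HU-UH_0=Q(I-F)\Delta\Pi-Q\Delta Z.$$
The right side is $o(\omega)$ by (7), so $\|U\|=o(\omega)$ by (4). Therefore
$$\|Q\Pi-Z\|=o(\omega).\tag{8}$$

**Step 4: the Gaussian approximation.** Put $g_{ij}=e_i^\top\Xi c_j$. For $i\le m$ and $j\in J$ with $N_j>0$,
$$\langle\phi_i^+,Z\phi_j^\pm\rangle=\frac\eta2\,\frac{g_{ji}\pm g_{ij}}{a_i\mp a_j}.$$
Since $(e_j,0)=(\phi_j^++\phi_j^-)/\sqrt2$, twice the first block of $Z(e_j,0)$ is
$$Y_j=\eta\sum_{i\le m}\frac{a_ig_{ji}+a_jg_{ij}}{a_i^2-a_j^2}\,e_i.$$
This formula also holds when $N_j=0$, since then $H_0(e_j,0)=0$. By (8), the matrices $(z_j)_{j\in J}$ and $Y_J=(Y_j)_{j\in J}$ differ by $o(\omega)$ in operator norm.

The entries $Y_j(i)$, for $i\le m$ and $j\in T$, are independent centered Gaussians with variance at most $C\eta^2$. Their largest absolute value is $O(\eta\sqrt{\log K})=o(\omega)$, which proves (b).

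Bernstein's inequality and a net give, with probability at least $1-K^{-4}$,
$$\|Y_J^\top Y_J-\mathbb EY_J^\top Y_J\|\le C\eta^2\sqrt{m(|J|+\log K)}=o(\omega^2).$$
The expectation is diagonal, with entries
$$\eta^2\sum_{i\le m}\frac{a_i^2+a_j^2}{(a_i^2-a_j^2)^2}=\sigma^2\mathcal E\,\big(h(j/m)+o(1)\big).$$
To justify the last equality, note that on the relevant range the summand is bounded, Lipschitz in $(a_i,a_j)$, and monotone in $a_i$. So (3) and the Riemann approximation apply uniformly in $j\in T$. This proves (c). ∎

### A.3 Smaller Widths

Assumption 1 also holds, with $\beta+1$ in place of $\beta$, at width $\lfloor\theta m\rfloor$ for fixed $\theta\in(0,1)$. Proposition 1 therefore applies to the corresponding projector $\widehat P'\preceq\widehat P$. We write $z'_j=\widehat P'e_j$ and use hats for normalization, as in $\hat z_j=z_j/\|z_j\|$.

**Lemma 7.** *For fixed $\varepsilon\in(0,1)$, uniformly in $i\le(1-\varepsilon)m$ and $l\ne i$, we have $\hat z_i(i)=1-o(1)$ and $\hat z_l(i)=o(1)$.*

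*Proof.* For $l\le(1-\varepsilon/3)m$, part (a) gives $\hat z_l=e_l+o(1)$. For larger $l$, take $\theta=1-2\varepsilon/3$. Since $\widehat P'z_l=z_l'$ and $\|z_l\|\ge\|z'_l\|$,
$$|\hat z_l(i)|\le\frac{\|z'_l\|_\infty}{\|z'_l\|}+\|e_i-z'_i\|=o(1),$$
by Proposition 1 applied to $\widehat P'$. ∎

## B Risk Bounds for a Fixed Sketch

### B.1 Upper Bounds

For weights $W$, define the margins $M_j=w_j(j)-\max_{l\ne j}w_l(j)$. Put
$$L=\log\max\{K,m^2\},\qquad s=\sqrt{2\log m},\qquad r=L/s.$$

**Lemma 8 (Loss from Margins).** *Suppose $\sigma\max_l\|w_l\|\le\rho$.*

*(i) We have $\ell_j\le\log(1+Ke^{-M_j+2\rho^2})$.*

*(ii) If $\rho\le r$ and at most $Am$ weights are nonzero, with $A$ fixed, then $\ell_j\le(L-M_j)_++O(\sqrt{\log m})$.*

*Proof.* Part (i) follows from Jensen's inequality and the Gaussian moment generating function.

For (ii), let $S=\sum_le^{\sigma\langle w_l,g\rangle}$. Then
$$\ell_j\le\mathbb E\log\big(e^{\sigma\langle w_j,g\rangle}+e^{-M_j}S\big)\le\log2+r+(L-M_j)_++\mathbb E(\log S-L)_+.$$
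Let $p=s^2/L\le1$, so that $e^{pL}=m^2$ and $pr=s$. Subadditivity of $x\mapsto x^p$ gives
$$\mathbb ES^p\le K^p+Am\,e^{s^2/2}\le(1+A)m^2.$$
Hence $\mathbb E(\log S-L)_+\le p^{-1}\mathbb E\log(1+S^p/m^2)\le p^{-1}\log(2+A)=O(1)$. ∎

### B.2 Lower Bounds

Let $G_n\sim\sqrt{2\log n}$ be the expected maximum of $n$ independent standard Gaussians.

**Lemma 9 (Loss on a Block).** *Let $J$ be a set of $n\ge2$ classes and let $\Gamma>0$.*

*(i) If $\|z_j\|^2\le\sigma^2\Gamma$ on $J$, every predictor based on $\widehat Px$ has average loss at least $\log n-\Gamma/2$ on $J$.*

*(ii) If $\widehat P_{JJ}\preceq\sigma^2\Gamma I$ and $\Gamma\le n/400$, every $W$ satisfies*
$$\frac1n\sum_{j\in J}\ell_j(W)\ge\Big(1-\frac{\sqrt\Gamma}{G_n}-3\sqrt{\Gamma/n}\Big)\log K.$$

*Proof.* (i) Under a uniform label in $J$, the average loss is at least $\log n$ minus the mutual information. That information is at most the average Kullback–Leibler divergence to the centered Gaussian, which is at most $\Gamma/2$.

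(ii) Subtracting a common vector, we may assume $\sum_{l\le K}w_l=0$. The convex function $\Phi(x)=\log\sum_le^{\langle w_l,x\rangle}$ is then at least $\log K$. Let $\bar w,\bar z$ be averages over $J$, so that $\|\bar z\|\le\sigma\sqrt{\Gamma/n}$. Set
$$D=\frac1n\sum_{j\in J}\langle w_j,z_j-\bar z\rangle,\qquad\bar\Phi=\mathbb E\Phi(\bar z+\sigma g).$$
By Jensen's inequality, the average loss is at least $\bar\Phi-\langle\bar w,\bar z\rangle-D$. We bound $\bar\Phi$ in three ways.

First, $\bar\Phi\ge\log K$.

Second, the matrix $A=(z_j)_{j\in J}/(\sigma\sqrt\Gamma)$ is a contraction. We can therefore write $g=Ag'+(I-AA^\top)^{1/2}g''$ with independent standard Gaussian vectors $g',g''$. Let $\hat l=\arg\max_{l\in J}g'(l)$. By symmetry, and because $\sum_lg'(l)$ is independent of $\hat l$,
$$\mathbb E\big[g'\mathbf 1\{\hat l=l\}\big]=\frac{G_n}{n-1}\Big(e_l-\frac{\mathbf 1}n\Big).$$
With $\theta=(n-1)\sqrt\Gamma/(nG_n)$, this gives
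$$\bar\Phi\ge\mathbb E\langle w_{\hat l},\bar z+\sigma g\rangle=\langle\bar w,\bar z\rangle+D/\theta.$$

Third, $\Phi(x)\ge\langle\bar w,x\rangle_+$, so
$$\bar\Phi\ge\|\bar w\|\big(\sigma/\sqrt{2\pi}-\|\bar z\|\big)\ge\sigma\|\bar w\|/3.$$

Let $\theta'=3\sqrt{\Gamma/n}$. The claim is trivial if $\theta+\theta'>1$. Otherwise, average the three bounds with weights $1-\theta-\theta'$, $\theta$ and $\theta'$:
$$\bar\Phi\ge(1-\theta-\theta')\log K+D+\theta\langle\bar w,\bar z\rangle+\|\bar w\|\|\bar z\|.$$
The last two terms sum to at least $\langle\bar w,\bar z\rangle$, and the claim follows. ∎

### B.3 Gradient Flow

**Lemma 10 (Flow Bounds).** *For all weights $V$ and all $t>0$,*
$$t\,\mathcal R(t)\le\int_0^t\mathcal R(t')\,dt'\le t\,\mathcal R(V)+\tfrac12\|V\|_F^2.\tag{9}$$
*For every $j\le K/2$,*
$$\ell_j(W(t))\ge\log(K/2)-t\|z_j\|\Big(\pi_j\|z_j\|+\max_{l>K/2}\pi_l\|z_l\|\Big).\tag{10}$$

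*Proof.* Convexity gives the standard inequality $\frac d{dt}\frac12\|W-V\|_F^2\le\mathcal R(V)-\mathcal R(W)$. Integrating it, and using that $\mathcal R(t)$ is nonincreasing, proves (9).

Write $z=\widehat Px$. The flow is $\dot w_j=\pi_jz_j-\mathbb E[e^{\langle w_j,z\rangle-\Phi(z)}z]$. Since $(e^a-e^b)(a-b)\ge0$,
$$\frac d{dt}\tfrac12\|w_j-w_l\|^2\le\langle w_j-w_l,\ \pi_jz_j-\pi_lz_l\rangle.$$
Hence $\|w_j-w_l\|\le t(\pi_j\|z_j\|+\pi_l\|z_l\|)$. Jensen's inequality gives $\ell_j\ge\log\sum_{l>K/2}e^{\langle w_l-w_j,z_j\rangle}$, and (10) follows. ∎

## C Proofs for the Critical Window

Here $N/N_*\to\nu$, so $\mathcal E\sim s^2/\nu$. We need Proposition 1 for only countably many values of $\varepsilon$ and $\theta$. Passing to almost surely convergent subsequences, we may treat its conclusions as deterministic.

### C.1 Lower Bounds

Fix a small $\varepsilon>0$. Split $((1+\varepsilon)m,m/\varepsilon]$ into intervals of length $n=\lfloor m/\log m\rfloor$, discarding the remainder. On an interval $J$ starting at $um$, we have $\pi_j\sim\pi_mu^{-\alpha}$. By Proposition 1(c), Lemma 9 applies with $\Gamma=s^2(h(u)/\nu+o(1))$.

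Since $\log n\sim\log m$ and $G_n\sim s$, the average loss on $J$ is at least:

- $(1-h(u)/\nu-o(1))\log m$, for every predictor;
- $(1-\sqrt{h(u)/\nu}-o(1))\log K$, for every $W$;
- $(1-\tau u^{-\alpha}h(u)-o(1))\log K$, for $W(\tau t_*)$.

The third bound uses (10) and $\max_{l>K/2}\pi_l=o(\pi_m)$. All losses are also nonnegative. Summing over the intervals and letting $\varepsilon\downarrow0$ proves the lower bounds in Theorems 2 and 6.

### C.2 A Matching Classifier

Fix $\tau\in(0,\infty]$ and a small $\varepsilon>0$. Let $\widehat P'$ have rank $\lfloor(1-2\varepsilon)m\rfloor$. Define $h_\varepsilon$ by stopping the integral in (2) at $1-2\varepsilon$, so that $h_\varepsilon\uparrow h$ on $(1,\infty)$ as $\varepsilon\downarrow0$. A change of variables gives $h_\varepsilon(u)=(1-2\varepsilon)^{\alpha+1}h(u/(1-2\varepsilon))$.

By Proposition 1, uniformly over distinct $j,l>(1-\varepsilon)m$,
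$$\hat z'_j(j)=\sigma s\Big(\sqrt{h_\varepsilon(j/m)/\nu}+o(1)\Big),\qquad\hat z'_l(j)=o(\sigma s),\qquad\|\hat z'_l\|_\infty=o(1).\tag{11}$$
Choose $\varepsilon'\in(0,\varepsilon)$ with $\varepsilon'\sqrt{h(1+\varepsilon)/\nu}<\varepsilon$, and put $q=\lambda_\tau\sqrt{\nu/h}\le1$. Let $V$ have columns
$$w_l=\frac r\sigma\begin{cases}\varepsilon'\hat z_l,&l\le(1+\varepsilon)m,\\q(l/m)\,\hat z'_l,&(1+\varepsilon)m<l\le m/\varepsilon,\\0,&l>m/\varepsilon.\end{cases}$$
These lie in the range of $\widehat P$, and Lemma 8 applies with $\rho=r$.

**Head classes, $j\le(1-\varepsilon)m$.** Lemma 7 and (11) give $M_j\ge\varepsilon'r/(2\sigma)$. Since $\sigma=o(m^{-1/2})$ and $r\asymp\sqrt{\log m}$, Lemma 8(i) makes $\ell_j$ smaller than every inverse power of $m$.

**Boundary classes, $(1-\varepsilon)m<j\le(1+\varepsilon)m$.** We have $\hat z_l(j)=\langle\hat z_l,z_j\rangle\le\|z_j\|=\hat z_j(j)$. Together with (11), this gives $M_j\ge-o(L)$.

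**Tail classes, $j>(1+\varepsilon)m$.** For $l\le(1+\varepsilon)m$, we have $w_l(j)\le\varepsilon'r\|z_j\|/\sigma\le\varepsilon L$. For all other $l\ne j$, (11) gives $w_l(j)=o(L)$. If $j\le m/\varepsilon$, then
$$w_j(j)=L\Big(\big(\lambda_\tau\sqrt{h_\varepsilon/h}\big)(j/m)+o(1)\Big),$$
and otherwise $w_j(j)=0$.

Apply Lemma 8(ii) to the boundary and tail classes and sum against $\pi_j$. Dominated convergence gives
$$\limsup_{\varepsilon\downarrow0}\ \limsup_{m\to\infty}\frac{\mathcal R(V)}{m\pi_mL}\le\Psi(\tau).\tag{12}$$
If $K\ge m^2$, then $L=\log K$. Taking $\tau=\infty$ completes the second claim of Theorem 2.

### C.3 Proof of Theorem 6

Let $\tau<\infty$ and $\Psi_m(\tau)=\mathcal R(\tau t_*)/(m\pi_mL)$. We have
$$\|V\|_F^2\le\frac{mr^2}{\sigma^2}\Big(2\varepsilon^2+\nu\int_1^\infty\frac{\lambda_\tau^2}h\,du+o(1)\Big),\qquad\frac{mr^2\nu}{\sigma^2}\sim t_*m\pi_mL.$$
By (9) and (12),
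$$\limsup_m\int_0^\tau\Psi_m\le\tau\Psi(\tau)+\frac12\int_1^\infty\frac{\lambda_\tau^2}h\,du.\tag{13}$$
For fixed $u$, the function $\tau'\mapsto\lambda_{\tau'}(u)$ rises from zero with slope $u^{-\alpha}h(u)$ and then stays constant. Thus
$$u^{-\alpha}\int_0^\tau(\lambda_\tau-\lambda_{\tau'})\,d\tau'=\frac{\lambda_\tau^2}{2h},$$
and the right side of (13) equals $\int_0^\tau\Psi$.

For $0<\tau_0<\tau$, Section C.1 and Fatou's lemma give $\liminf_m\int_0^{\tau_0}\Psi_m\ge\int_0^{\tau_0}\Psi$. Since $\Psi_m$ is nonincreasing,
$$\limsup_m\Psi_m(\tau)\le\frac1{\tau-\tau_0}\int_{\tau_0}^\tau\Psi.$$
Let $\tau_0\uparrow\tau$ and use the continuity of $\Psi$. ∎

### C.4 The Bayes Upper Bound

Let $m_0=\lfloor(1-\varepsilon)m\rfloor$ and $y'=\min\{y,m_0+1\}$. The chain rule gives
$$\mathcal R_{\rm Bayes}=\mathsf H(y'\mid\widehat Px)+\mathbb P(y>m_0)\,\mathsf H(y\mid\widehat Px,\ y>m_0).$$
For $i\le m_0$ and $l\ne i$, Proposition 1(a) gives $\|z_i-z_l\|\ge z_i(i)-z_i(l)=1-o(1)$. The nearest-mean rule therefore misidentifies $y'$ with probability at most $Ke^{-c/\sigma^2}$. By Fano's inequality, the first term is negligible.

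Given $y>m_0$, use the average of two predictors. On each class, its loss exceeds that of the better one by at most $\log2$.

The first predictor is the conditional prior, with loss $\log m+\alpha\log(j/m)+O(1)$ on class $j$. The last two terms contribute only $O(m\pi_m)$ in total.

The second predictor is supported on $(1+\varepsilon)m<l\le m/\varepsilon$, with probabilities proportional to
$$\Lambda_l=\exp\Big(\frac{\langle z_l,x\rangle}{\sigma^2}-\frac{\|z_l\|^2}{2\sigma^2}\Big).$$
Under a class $j$ in this range, $\log\Lambda_j=\|z_j\|^2/(2\sigma^2)+\langle z_j,g\rangle/\sigma$. For $l\ne j$, we have $\mathbb E\Lambda_l=e^{\langle z_l,z_j\rangle/\sigma^2}=m^{o(1)}$. By Jensen's inequality, the loss is at most
$$\log\Big(1+m^{1+o(1)}e^{-\|z_j\|^2/(2\sigma^2)}\Big)+\frac{\|z_j\|}\sigma=\Big[\Big(1-\frac{h(j/m)}\nu\Big)_++o(1)\Big]\log m.$$
Summing over $j$ and letting $\varepsilon\downarrow0$ completes the proof of Theorem 2. ∎

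## D Proofs for the Scaling Laws

### D.1 The First Three Phases

Let $t\ge\log K$ and $f(t)=(\log K)^{2-1/\alpha}t^{-(1-1/\alpha)}$.

**Upper bound.** Put $k=\min\{\lceil(t/\log K)^{1/\alpha}\rceil,\lfloor m/2\rfloor\}$. Take $w_l=2(\alpha+2)(\log K)\hat z_l$ for $l\le k$, and $w_l=0$ otherwise. Since $\sigma\log K\to0$, Lemmas 7 and 8(i) give $\ell_j\le K^{-\alpha}$ for $j\le k$ and $\ell_j\lesssim\log K$ for all $j$. By (9),
$$\mathcal R(t)\lesssim k^{1-\alpha}\log K+k(\log K)^2/t\lesssim f(t)+m^{1-\alpha}\log K.\tag{14}$$

**Lower bounds.** Using $\|z_l\|\le1$ in (10) gives $\ell_j\ge\log(K/2)-2t\pi_j$ for $j\le K/2$. Suppose $t\le m^\alpha\log K$, and take $k=\lceil C(t/\log K)^{1/\alpha}\rceil$ with $C$ large. Every class in $[k,2k]$ then has loss at least $\frac12\log K$, so $\mathcal R(t)\gtrsim f(t)$. The first phase follows by monotonicity, since $\mathcal R(0)=f(\log K)=\log K$.

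For $2m\le j\le K/2$, Proposition 1(c) and (10) give
$$\ell_j\ge\log(K/2)-C(t/t_*)(m/j)^\alpha\log K.$$
Summing over $[k,2k]$ with $k=\lceil C'm\max\{1,t/t_*\}^{1/\alpha}\rceil$ and $C'$ large yields
$$\mathcal R(t)\gtrsim m^{1-\alpha}\log K\cdot\max\{1,t/t_*\}^{-(1-1/\alpha)},\qquad t\le c(K/m)^\alpha t_*.\tag{15}$$
This proves the first three phases of Theorem 5.

**Above the threshold.** If $\liminf N/N_*>1$, then $\mathcal E\le2(1-c)\log m$ for some $c>0$. Choose a fixed $u>1$ with $(1-c)h(u)<1$. Lemma 9(i) on the classes in $[um,2um]$ gives
$$\mathcal R^*\ge\mathcal R_{\rm Bayes}\gtrsim m^{1-\alpha}\log m\asymp m^{1-\alpha}\log K.\tag{16}$$
Together with (14), this shows that the third phase lasts forever.

### D.2 Below the Window

Let $\widehat P'$ have rank $\lfloor m/4\rfloor$. For $\rho>0$ and $2m\le k\le K$, let $V$ have columns
$$w_l=\frac\rho\sigma\big(\hat z_l+\mathbf 1\{l>m/2\}\,\hat z'_l\big)\quad\text{for }l\le k,\qquad w_l=0\quad\text{for }l>k.$$
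We bound the margins using Proposition 1 at both widths.

- For $j\le m/2$, Lemma 7 and $\|\hat z'_l\|_\infty=o(1)$ give $M_j\ge\rho/(2\sigma)\ge\rho\sqrt{\mathcal E}$.
- For $m/2<j\le k$, we have $\hat z_j(j)\ge\max\{0,\hat z_l(j)\}$ for all $l$. Also $\hat z'_j(j)\gtrsim\sigma\sqrt{\mathcal E}$, while $\hat z'_l(j)=o(\sigma\sqrt{\mathcal E})$ for all other $l>m/2$. Hence $M_j\ge c_1\rho\sqrt{\mathcal E}$ for some $c_1=c_1(\alpha)\in(0,1)$.
- For $j>k$, the bound $\|z_j\|\lesssim\sigma\sqrt{\mathcal E}$ gives $M_j\ge-C\rho\sqrt{\mathcal E}$.

Since $\sigma\max_l\|w_l\|\le2\rho$, Lemma 8(i) gives
$$\mathcal R(V)\le Ke^{-c_1\rho\sqrt{\mathcal E}+8\rho^2}+C\big(\log K+\rho\sqrt{\mathcal E}+\rho^2\big)\sum_{j>k}\pi_j.\tag{17}$$
Choose $c_0$ so that $N\le c_0N_*$ implies $c_1^2\mathcal E\ge32(\alpha+1)\log K$.

*Proof of Theorem 3.* Take $k=K$ and $\rho=c_1\sqrt{\mathcal E}/16$ in (17). Then
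$$\mathcal R^*\le Ke^{-c_1^2\mathcal E/32}\le e^{-c_1^2\mathcal E/64}.$$
For the lower bound, note that $\|z_{2m}-z_{2m+1}\|\le C\sigma\sqrt{\mathcal E}$. At each input, any predictor gives one of these two labels probability at most $1/2$. The sum of their losses is therefore at least $\log2$ times the overlap of their Gaussian densities. That overlap is at least $2\,\mathbb P(\mathcal N(0,1)>C\sqrt{\mathcal E}/2)\ge e^{-C'\mathcal E}$.

Multiplying by $\pi_{2m+1}\ge e^{-C'\mathcal E}$ and using $\mathcal E\asymp m^{\alpha+1}/N$ finishes the proof. ∎

*Proof of the fourth phase in Theorem 5.* Take
$$k=\lceil2m(t/t_*)^{1/\alpha}\rceil,\qquad\rho=\frac{2(\alpha+1)\log K}{c_1\sqrt{\mathcal E}}\le\frac{c_1\sqrt{\mathcal E}}{16}.$$
Then (17) gives $\mathcal R(V)\le K^{-\alpha}+Ck^{1-\alpha}\log K$. Moreover,
$$\frac{\|V\|_F^2}t\lesssim\frac{k(\log K)^2}{\sigma^2\mathcal Et}=k\pi_m\frac{t_*}t\log K\lesssim k^{1-\alpha}\log K.$$
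Thus (9) matches the lower bound (15). ∎

*Proof of Corollary 4.* It suffices to consider subsequences on which $N/N_*\to\nu\in[0,\infty]$. If $\nu=0$, Theorem 3 gives $\mathcal R^*=o(m^{1-\alpha}\log K)$. If $0<\nu\le1$, the same follows from (12), since $\Psi(\infty)=0$ and $L\asymp\log K$. If $\nu>1$, the conclusion fails by (16). ∎
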